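# Complexity of $k$-Kemeny via the Growth of Structured Domains

Claude

*Autonomous unpublished manuscript*

> **Abstract:** The $k$-Kemeny problem asks for $k$ rankings that minimize the total swap distance from the votes of an election to their closest rankings. It is known to be NP-hard for $k=2$ on several particular structured domains. We prove that, for each fixed $k\ge2$, it is NP-hard on *every* class of domains that is closed under deleting candidates and whose domain sizes are not polynomially bounded. For classes of closed Condorcet domains that are closed under deleting candidates, this yields a dichotomy between P and NP-completeness. In its hard cases, with $m$ candidates and $n$ voters, the best running times under the Exponential Time Hypothesis are $2^{\Theta(km)}n^{O(1)}$ and $2^{\Theta(n)}m^{O(1)}$. Without closure under deletion, we prove hardness under nonuniform reductions for every sequence of closed Condorcet domains with at least $2^{m^\varepsilon}$ votes.

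## 1 Introduction

In an *ordinal election*, each voter ranks the candidates, and a *domain* specifies which rankings are allowed. The $k$-Kemeny score measures how well such an election can be summarized by $k$ rankings, and serves to quantify diversity and polarization [Faliszewski et al., 2023]. On Condorcet domains it is easy to compute for $k=1$. For $k=2$, Faliszewski, Sornat, Szufa, and Wąs [2025] proved NP-hardness on three kinds of elections: those that are both single-peaked and balanced group-separable, the caterpillar group-separable ones, and those single-peaked on a graph. They also showed that single-crossing elections are tractable.

Their reductions are tailored to individual domains, which leaves two questions:

1. Which property of a domain makes the problem hard? In particular, can a Condorcet restriction allow exponentially many votes and still keep $2$-Kemeny easy?
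2. How much time do the hard cases require?

We answer both for *hereditary* classes of closed Condorcet domains, that is, for classes closed under deleting candidates. The deciding property is the number of allowed votes. Our lower bounds for hereditary classes do not need the Condorcet property at all.

### 1.1 Our Contributions

First, for every fixed $k\geq 2$, we show that $k$-Kemeny is NP-complete on every hereditary class whose domain sizes are not polynomially bounded (Theorem 3.3). To this end, we prove that each such class contains one of three explicit families of domains, and that all three are hard. For hereditary classes of closed Condorcet domains, all the remaining cases are in P (Corollary 3.7).

Second, under the Exponential Time Hypothesis (ETH), we exclude running times $2^{\delta km}n^{O(1)}$ and $2^{\delta n}m^{O(1)}$ on each of these hard classes, where $\delta>0$ is an absolute constant. On Condorcet domains both exponents are optimal up to constant factors. In particular, the $O^*(3^n)$ algorithm of Faliszewski et al. [2025] cannot be made subexponential. Lower bounds of this form hold for each of their three kinds of hard elections.

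Third, for closed Condorcet domains, which include all maximal ones, we can drop heredity. Having $2^{m^\varepsilon}$ votes suffices for hardness under nonuniform reductions, or under randomized ones if the domain can be sampled uniformly (Theorem 3.4). For group-separable domains the reduction is deterministic and works for every efficiently constructible sequence of binary trees (Corollary 3.5).

The longer proofs are given in Appendix A.

### 1.2 Related Work

The closest paper is that of Faliszewski et al. [2025], whose Theorems 3.1–3.3 we strengthen. Two of our three families, the aligned and the caterpillar one, come from their reductions, as does the idea of encoding binary strings as votes. They start from Hypercube 2-Segmentation, which Feige [2014] proved NP-hard using Max-Cut and Hadamard codes. We use these two ingredients too. However, Feige's reduction increases both the number and the length of the strings superlinearly, so tight bounds require new gadgets. One of our reductions passes through the Gale–Berlekamp switching game, shown NP-hard by Roth and Viswanathan [2008].

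Our structural theorem is an analogue of the growth dichotomy for permutation classes [Kaiser and Klazar, 2003; Huczynska and Vatter, 2006]. There the candidates come with a reference order, and the obstructions to polynomial growth are long sums and alternations, which resemble our three families. Our classes have no reference order. Closed Condorcet domains and their relation to median graphs are treated by Puppe and Slinko [2019].

Recently, Peters [2026] and Madarasi [2026] proved that $1$-Kemeny is NP-hard for three unrestricted votes, and Faliszewski et al. [2026] studied another diversity measure on Condorcet domains. Hardness for $k=1$ relies on majority cycles, so it does not carry over to Condorcet domains.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. Our strings are over $\{-1,+1\}$, $x[p]$ is the $p$-th symbol of $x$, and $(x,y)$ denotes concatenation. For strings of length $\ell$, the Hamming distance is $\mathrm{ham}(x,y)=(\ell-\langle x,y\rangle)/2$. For a collection $S$ of strings, let
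$$\mathrm{ham}_k(S)=\min_{z_1,\dots,z_k}\sum_{s\in S}\min_{i\in[k]}\mathrm{ham}(s,z_i).$$
Equivalently, we split $S$ into at most $k$ groups and pay for each minority symbol, in each group and each position.

By $\mathrm{mc}(G)$ we mean the size of a maximum cut of a graph $G$, where parallel edges are allowed. Deciding whether it reaches a given value is NP-complete. Under ETH, there is $\delta_0>0$ such that this cannot be done in time $2^{\delta_0N}|G|^{O(1)}$ on $N$-vertex graphs. This is a standard consequence of the sparsification lemma [Impagliazzo et al., 2001] and the linear-size reductions from 3-SAT.

### 2.1 Elections

An election $E=(C,V)$ has a set $C$ of $m$ candidates and a collection $V$ of $n$ votes, each a ranking of $C$. The distance $\mathrm{swap}(u,v)$ counts the pairs of candidates on which $u$ and $v$ disagree. The *$k$-Kemeny score* is
$$\kappa_E(k)=\min_{r_1,\dots,r_k}\sum_{v\in V}\min_{i\in[k]}\mathrm{swap}(v,r_i),$$
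where the $r_i$ are arbitrary rankings of $C$. For $k=1$ the minimizers are the *Kemeny rankings*. The $k$-Kemeny problem asks, given $E$ and an integer $q$, whether $\kappa_E(k)\le q$. It belongs to NP. Restrictions to domains are treated as promises on the input.

We often use the following observation, which follows by counting each pair separately. If some ranking agrees with at least half of the voters on every pair, then the Kemeny rankings are exactly the rankings with this property.

### 2.2 Structured Domains

A *domain* is a nonempty set of rankings of a common candidate set. For a connected graph on the candidates, the *SP/G* domain contains the votes all of whose prefixes induce connected subgraphs. A path gives the *single-peaked* domain (SP), and a cycle gives SPOC. For a rooted binary tree whose leaves are the candidates, the *group-separable* domain (GS) contains the leaf orders obtained by ordering the two children of each internal node arbitrarily. Balanced trees give GS/bal.

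A domain is *Condorcet* if the majority relation of every odd-sized collection of its votes is a ranking. It is *closed* if this ranking always belongs to the domain. The SP, GS, and single-crossing domains are closed Condorcet domains. We use two known facts:

- **(F1)** A domain is closed Condorcet if and only if it contains the majority relation of every three of its votes. Every Condorcet domain is contained in a closed one, so maximal ones are closed [Puppe and Slinko, 2019, Theorem 2 and Lemma 2.1 of the arXiv version].
- **(F2)** There is a constant $c$ such that every Condorcet domain over $m$ candidates has at most $c^m$ votes [Raz, 2000].

**Definition 2.1.** A *class* $\mathcal F$ is a set of domains closed under renaming candidates. It *covers* a domain if that domain is a subset of a member of $\mathcal F$. An election is *from* $\mathcal F$ if $\mathcal F$ covers its set of votes. The class is *hereditary* if it covers the restriction of each of its members to each nonempty subset of candidates. It has *polynomial growth* if its members over $m$ candidates have $m^{O(1)}$ votes, and *superpolynomial growth* otherwise.

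For example, the classes of all SP, SPOC, GS, single-crossing, and $d$-Euclidean domains are hereditary.

**Three Families.** For a string $x$ of length $d$, we define three votes.

- **Aligned.** The vote $\mathrm{al}(x)$ has the form $\{a_1,b_1\}\succ\dots\succ\{a_d,b_d\}$, with $a_i\succ b_i$ exactly if $x[i]=+1$.
- **Caterpillar.** The vote $\mathrm{cat}(x)$ over $c_1,\dots,c_d$ lists the $c_i$ with $x[i]=+1$ by increasing index, and then the others by decreasing index.
- **Two-tier.** The vote $\mathrm{tt}(x)$ over $c_1,\dots,c_d$ lists the $c_i$ with $x[i]=+1$ by increasing index, and then the others, also by increasing index.

Varying $x$ gives domains $\mathrm{AL}_d$, $\mathrm{CAT}_d$, and $\mathrm{TT}_d$, of sizes $2^d$, $2^{d-1}$, and $2^d-d$. The second is the caterpillar group-separable domain. The third consists of the Grassmannian permutations. It is not Condorcet for $d\geq3$, as $\mathrm{TT}_3$ contains all cyclic shifts of $c_1\succ c_2\succ c_3$.

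**Cubes.** A *cube* of dimension $d$ is a family of votes $v_x$, $x\in\{-1,+1\}^d$, together with disjoint nonempty sets $P_1,\dots,P_d$ of candidate pairs, such that $v_x$ and $v_y$ disagree exactly on $\bigcup_{i:x[i]\ne y[i]}P_i$. It is specified by one vote and the sets $P_i$. It is *uniform* with weight $w$ if all the $P_i$ have size $w$. Fixing some coordinates of a cube gives a cube of smaller dimension.

**Lemma 2.1.** *Let $S$ be a collection of strings, and let $E$ have the votes $v_s$, $s\in S$, from a uniform cube of weight $w$. Then $\kappa_E(k)=w\cdot\mathrm{ham}_k(S)$.*

*Proof.* Take any group of strings, and let $z$ be a positionwise majority string for it. The ranking $v_z$ agrees with at least half of the group's votes on every pair. Hence it is a Kemeny ranking of the group, with score $w\sum_s\mathrm{ham}(s,z)$. It remains to minimize over partitions. ∎

The domain $\mathrm{AL}_d$ is a uniform cube of weight 1. In $\mathrm{CAT}_{2d+1}$, the symbol $x[i]$ decides exactly the $2d+1-i$ pairs $\{c_i,c_j\}$ with $j>i$. Requiring $x[i]=x[2d+1-i]$ for all $i\in[d]$ therefore gives a uniform cube of dimension $d$ and weight $2d+1$.

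## 3 Computational Complexity of $k$-Kemeny

We begin with hereditary classes, then turn to individual closed Condorcet domains, and finally give the matching algorithms.

### 3.1 Intractability Results for Hereditary Classes

We first show that all three families are hard.

**Theorem 3.1.** *There is a constant $\delta>0$ such that, for every fixed $k\ge2$ and for elections from any one of the families $\mathrm{AL}$, $\mathrm{CAT}$, and $\mathrm{TT}$:*

*(a) $k$-Kemeny is NP-complete;*

*(b) under ETH, it cannot be solved in time $2^{\delta km}n^{O(1)}$;*

*(c) under ETH, it cannot be solved in time $2^{\delta n}m^{O(1)}$.*

*Proof sketch.* For (a) and (b), we spread the $N$ variables of a Max-Cut instance over the $k$ rankings, so that $O(N/k+k)$ candidates suffice. Large groups of voters confine each ranking to its own cube. Each remaining voter chooses between at most two of the rankings, and two opposite such voters contribute the absolute value of a linear form. Summing absolute values over a range of shifts produces a square, and squares let us express the size of a cut. For (c) we use the same identity with the roles of voters and positions exchanged. ∎

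Next we show that these families are unavoidable.

**Theorem 3.2.** *A hereditary class has superpolynomial growth if and only if it covers all the domains $\mathrm{AL}_d$, or all the domains $\mathrm{CAT}_d$, or all the domains $\mathrm{TT}_d$.*

*Proof sketch.* Superpolynomial growth gives many pairs $(a_i,b_i)$ that can be ordered independently. By Ramsey's theorem, we may assume that the relative positions of two pairs depend only on their orientations and on which has the smaller index. If the orientations split the $a_i$, or the $b_i$, into two tiers, we obtain caterpillar or two-tier votes. Otherwise, transitivity forces aligned votes. ∎

Theorems 3.1 and 3.2 together give our main result.

**Theorem 3.3.** *Let $\mathcal F$ be a hereditary class of superpolynomial growth. For every fixed $k\ge2$, statements (a)–(c) of Theorem 3.1 hold for elections from $\mathcal F$, with the same $\delta$.*

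The reductions are deterministic and need no algorithmic access to $\mathcal F$, because they depend only on which family it covers. Since $\mathrm{TT}_3$ is not Condorcet, Theorem 3.2 also shows that the two constructions of Faliszewski et al. [2025] account for all superpolynomial growth among hereditary classes of Condorcet domains.

### 3.2 Intractability Results without Heredity

A sequence of domains, one for each number of candidates, need not be hereditary. Theorem 3.2 does not help here, since deleting candidates changes the swap distances. Instead, we find a uniform cube inside the domain itself.

**Theorem 3.4.** *Fix $k\geq2$ and $\varepsilon>0$. For each $m$, let $\mathcal D_m$ be a closed Condorcet domain over $m$ candidates, with $|\mathcal D_m|\ge2^{m^\varepsilon}$ for all large $m$. Then $k$-Kemeny on these domains is NP-hard under polynomial-time reductions with polynomial advice, so it is not in P unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $\mathcal D_m$ can be sampled uniformly in expected time $m^{O(1)}$, then it is NP-hard under zero-error randomized reductions.*

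*Proof sketch.* Taking majorities of polynomially many random votes yields a cube of dimension $m^{\Omega(1)}$. The sunflower lemma then groups some of its coordinates into many bundles of exactly equal weight. ∎

When a large cube is known explicitly, neither advice nor randomness is needed.

**Corollary 3.5.** *Fix $k\ge2$.*

1. *For every sequence of binary trees, where the $m$-th tree has $m$ leaves and is computable in time $m^{O(1)}$, $k$-Kemeny is NP-complete on the corresponding GS domains.*
2. *Statements (a)–(c) hold, with a smaller absolute constant $\delta$, for elections that are both SP and GS/bal. They also hold for the SP/G domains of every sequence of connected graphs, where the $m$-th graph has $m$ vertices and is computable in time $m^{O(1)}$.*

### 3.3 Algorithms for Condorcet Domains

The lower bounds are matched by exhaustive search, which does not even need to know the domain.

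**Proposition 3.6.** *If the votes of $E$ belong to a closed Condorcet domain $\mathcal D$, then $\kappa_E(k)$ can be computed from $E$ alone in time $(|\mathcal D|^3+|\mathcal D|^k)(n+m)^{O(1)}$. On every Condorcet domain it can be computed in time $2^{O(km)}n^{O(1)}$.*

*Proof.* Close the set of input votes under majorities of triples, processing each triple once. By (F1), this gives a closed Condorcet domain $\mathcal D'\subseteq\mathcal D$.

Take any nonempty group of voters, and duplicate one voter if the group has even size. The resulting majority ranking lies in $\mathcal D'$ and agrees with at least half of the original group on every pair. Thus every group has a Kemeny ranking in $\mathcal D'$, and it suffices to try all $k$-tuples from $\mathcal D'$. The second claim follows by (F1) and (F2). ∎

Faliszewski et al. [2025, Theorem 3.6] solve $k$-Kemeny on Condorcet domains in time $3^n(n+m)^{O(1)}$. Combining both algorithms with Theorem 3.3, we obtain the dichotomy.

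**Corollary 3.7.** *Let $\mathcal F$ be a hereditary class of closed Condorcet domains, and fix $k\ge2$. If $\mathcal F$ has polynomial growth, then $k$-Kemeny on $\mathcal F$ is in P. Otherwise it is NP-complete and, under ETH, its best running times are $2^{\Theta(km)}n^{O(1)}$ and $2^{\Theta(n)}m^{O(1)}$, with absolute constants in both $\Theta$'s.*

**Remark 3.1.** Outside Condorcet domains, polynomial growth does not guarantee tractability. The 2-Euclidean domains have polynomial size, yet already $1$-Kemeny is NP-hard on them [Escoffier et al., 2022].

## 4 Conclusions

Unless P = NP, no hereditary preference restriction can allow superpolynomially many votes and keep $2$-Kemeny tractable. For hereditary classes of closed Condorcet domains, size is the only obstacle. Two questions remain open. One is whether every sequence of domains with $2^{m^\varepsilon}$ votes is hard, with no closure assumption of either kind. The other is to classify the hereditary classes of polynomial growth that do not consist of closed Condorcet domains.

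## A Missing Proofs

We start with two identities used in the reductions.

Let $K$ be a power of two with $K>d$. Take the Sylvester–Hadamard matrix of order $K$ and keep $d$ columns other than the all-ones column. Let $U(K,d)$ be the collection of the $K$ resulting rows. On any two positions, each of the four sign patterns occurs in a quarter of these strings.

For positions $p\ne p'$ and a sign $\sigma$, let $U_{p,p',\sigma}(K,d)$ be obtained by overwriting $c[p']$ with $\sigma c[p]$ in each string $c$. By orthogonality of the original columns, for every $y\in\mathbb R^d$,
$$\sum_{c\in U_{p,p',\sigma}(K,d)}\langle c,y\rangle^2=K\big(\|y\|_2^2+2\sigma y[p]y[p']\big).\tag{1}$$

Next, for even $T$ and an integer $s$ with $|s|\le T$,
$$\sum_{t\in\{-T,-T+2,\dots,T\}}|s+t|=T^2/2+T+\lceil s^2/2\rceil.\tag{2}$$
Indeed, both sides are even functions of $s$ and agree at $s=0$. For $0\le s<T$, both increase by $2\lfloor s/2\rfloor+1$ when $s$ increases by one.

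### A.1 Proof of Theorem 3.1, Parts (a) and (b)

We pass through a variant of string clustering in which each string may use only two specified centers. For a collection $Q$ of triples $(u,i,j)$, where $u$ is a string of length $\ell$ and $i,j\in[k]$ may be equal, let
$$F_Q(z_1,\dots,z_k)=\sum_{(u,i,j)\in Q}\max\big(\langle u,z_i\rangle,\langle u,z_j\rangle\big).$$
Let $\mathrm{opt}(Q)$ be its maximum over strings $z_1,\dots,z_k$ of length $\ell$.

**Lemma A.1.** *Fix $k\geq2$. Given an $N$-vertex graph $G$ with at least one edge, we can compute in polynomial time a collection $Q$ with $\ell\le12N/k+8$, and integers $K>0$ and $B$, such that $\mathrm{opt}(Q)=2K\cdot\mathrm{mc}(G)+B$.*

*Proof.* Put $h=\lfloor k/2\rfloor\ge k/3$, $d=\lceil N/h\rceil+1$, and $\ell=4d$. Let $K$ be the least power of two greater than $2d$. As $d\geq2$, it is divisible by 4. Write $\mathbf 1_t$ for the all-ones vector of length $t$.

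Call $(z_1,\dots,z_k)$ *proper* if for each $i\in[h]$ there are $\alpha_i,\beta_i\in\{0,1\}^d$ such that
$$z_i=(2\alpha_i-\mathbf 1_d,\ \mathbf 1_d,\ \mathbf 1_{2d}),\qquad z_{h+i}=(-\mathbf 1_d,\ \mathbf 1_d-2\beta_i,\ -\mathbf 1_{2d}).$$
For odd $k$, the string $z_k$ is not used. In a proper tuple we have $z_i-z_{h+j}=2(\alpha_i,\beta_j,\mathbf 1_{2d})$. Below, a "constant" is an efficiently computable number that is the same for all proper tuples.

*Linear gadget.* Let $u$ and $u'$ agree only at position $p$, where both have sign $\sigma$. The triples $(u,i,i)$ and $(u',i,i)$ together contribute $2\sigma z_i[p]$ to $F_Q$.

*Product gadget.* Fix $i,j\in[h]$, $p,p'\in[d]$, and a sign $\sigma$. For each $t\in\{-2d,-2d+2,\dots,2d\}$, choose a string $\tau_t$ of length $2d$ whose symbols sum to $t$. For each such $t$ and each $c\in U_{p,d+p',\sigma}(K,2d)$, include the triples $(u,i,h+j)$ and $(-u,i,h+j)$, where $u=(c,\tau_t)$.

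Consider a proper tuple, let $y=(\alpha_i,\beta_j)$, and let $|y|$ be the number of ones in $y$. The two triples contribute
$$|\langle u,z_i-z_{h+j}\rangle|=2\,|\langle c,y\rangle+t|.$$
The number $\langle c,y\rangle$ has the parity of $|y|$. So, by (2) and then (1), the gadget contributes a constant plus
$$K\big(|y|+2\sigma\alpha_i[p]\beta_j[p']+(|y|\bmod2)\big).$$
Up to a constant, $K|y|$ equals $\frac K2\sum_{r\in[d]}(z_i[r]-z_{h+j}[d+r])$. We cancel it by adding $K/4$ linear gadgets for each of these $2d$ symbols. The completed gadget contributes a constant plus
$$2K\sigma\,\alpha_i[p]\beta_j[p']+K\big((|\alpha_i|+|\beta_j|)\bmod2\big).\tag{3}$$

*Encoding the graph.* Give each vertex $\nu$ a distinct address $(i,p)\in[h]\times[d-1]$, and write $\alpha(\nu)=\alpha_i[p]$ and $\beta(\nu)=\beta_i[p]$. Orient the edges arbitrarily and define
$$g(\alpha,\beta)=\sum_\nu\deg(\nu)\,\alpha(\nu)\beta(\nu)-2\sum_{\nu\to\nu'}\alpha(\nu)\beta(\nu').$$
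Replacing both $\alpha$ and $\beta$ by their positionwise minimum does not decrease $g$. For $\alpha=\beta$, the value of $g$ is the size of the cut defined by $\alpha$. Hence $\max g=\mathrm{mc}(G)$.

For each term of $g$, include as many product gadgets as the absolute value of its coefficient, with the sign of that coefficient. By (3), on proper tuples $F_Q$ is a constant plus $2Kg$ plus the parity terms. The bits $\alpha_i[d]$ and $\beta_j[d]$ do not occur in $g$. We can always set them so that all $|\alpha_i|$ are odd and all $|\beta_j|$ are even, which maximizes every parity term. So the maximum over proper tuples is a constant plus $2K\cdot\mathrm{mc}(G)$.

*Enforcing properness.* Suppose that $n_0$ triples have been included so far. On any tuple they contribute between $-n_0\ell$ and $n_0\ell$. For each symbol fixed in the definition of properness, add $n_0\ell$ linear gadgets that reward its required value. A wrong symbol loses $4n_0\ell$, so every optimal tuple is proper. ∎

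**Lemma A.2.** *Fix $k\ge2$ and one of the families $\mathrm{AL}$ and $\mathrm{TT}$. Given $Q$ with strings of length $\ell$, we can compute in polynomial time an election $E$ from this family with $m\le200\ell+10k$, and a number $B'$, such that $\kappa_E(k)=B'-\mathrm{opt}(Q)/2$.*

*Proof.* Let $L$ be the least power of two with $L>20\ell$ and $L\ge k$. Take distinct rows $\eta_1,\dots,\eta_k$ of the Sylvester–Hadamard matrix of order $L$, and put $w_{ij}=(\eta_i,\eta_j)$. Then
$$\mathrm{ham}(w_{ij},w_{ii})=\mathrm{ham}(w_{ij},w_{jj})\le L/2,\qquad \mathrm{ham}(w_{ij},w_{tt})=L\ \text{ for }t\notin\{i,j\}.\tag{4}$$

*The votes.* Let $u$ have length $\ell$ and $w$ have length $2L$. In the aligned case, put $v(u,w)=\mathrm{al}(u,w)$. In the two-tier case, write $x^*=(x[1],-x[1],x[2],-x[2],\dots)$ and put
$$v(u,w)=\mathrm{tt}(u^*,+1,w^*),\qquad v'(u,w)=\mathrm{tt}(u^*,-1,w^*).$$
In both cases we call the first $2\ell$ candidates $a_1,b_1,\dots,a_\ell,b_\ell$ the *test* candidates, and the last $4L$ the *label* candidates. In the two-tier case there is one more candidate, $e$, between them. Thus $m\le5L\le200\ell+10k$. Each of these votes has $a_p\succ b_p$ exactly if $u[p]=+1$.

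The order $\lambda(w)$ of the label candidates depends only on $w$. We claim that $\mathrm{swap}(\lambda(w),\lambda(w'))=\varphi(\mathrm{ham}(w,w'))$, where $\varphi(h)=h$ in the aligned case and $\varphi(h)=h(4L-h)$ in the two-tier case.

The former is clear. For the latter, each symbol of $w$ corresponds to two candidates, and changing it reverses their order. Now take two positions $p<p'$ of $w$. Exactly one of the four candidate pairs between them is ranked against the index order: the lower-tier candidate of $p$ with the upper-tier candidate of $p'$. Changing one or both symbols changes which pair this is, and so creates exactly two disagreements. In total we get
$$h+2\Big(\tbinom{2L}2-\tbinom{2L-h}2\Big)=h(4L-h).$$
In both cases $\varphi$ increases on $[0,2L]$, and $\varphi(L)-\varphi(L/2)\ge\ell$.

For $t\in[k]$ and a string $z$ of length $\ell$, let $r_t(z)$ be the ranking that lists the test candidates as in $\mathrm{al}(z)$, then $e$ if present, and then $\lambda(w_{tt})$. For $v=v(u,w)$ we have
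$$\mathrm{swap}(v,r_t(z))=\gamma(v)+\mathrm{ham}(u,z)+\varphi(\mathrm{ham}(w,w_{tt})).\tag{5}$$
Here $\gamma(v)$ counts the disagreements on pairs that are neither of the form $\{a_p,b_p\}$ nor made of two label candidates. All rankings $r_t(z)$ order those pairs identically, so $\gamma(v)$ is independent of $t$ and $z$.

*The anchors.* For $t\in[k]$ we form a group $W_t$ of votes. For each $u\in U(L,\ell)$, it contains $v(u,w_{tt})$ in the aligned case, and two copies of $v(u,w_{tt})$ and one of $v'(u,w_{tt})$ in the two-tier case.

We claim that the Kemeny rankings of $W_t$ are exactly the rankings $r_t(z)$. Each pair $\{a_p,b_p\}$ is tied. In the aligned case all other pairs are unanimous, which proves the claim. In the two-tier case, the pairs of label candidates are unanimous. Every remaining pair is ordered by index in $r_t(z)$, and a vote reverses it exactly if the earlier candidate has sign $-1$ and the later one has sign $+1$. The fraction of such votes is:

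- $1/4$ for test candidates from different pairs;
- $1/3$ for a test candidate and $e$;
- at most $1/3$ for $e$ and a label candidate;
- at most $1/2$ for a test candidate and a label candidate.

Hence each $r_t(z)$ agrees with at least half of $W_t$ on every pair. Conversely, a ranking with this property follows all strict majorities. By transitivity through $e$, it has the form $r_t(z)$. This proves the claim.

Let $\kappa_t$ be the $1$-Kemeny score of $W_t$, and let $f$ be the common size of the groups. Two votes in one group are at distance at most $\Delta$, where $\Delta=\ell$ in the aligned case and $\Delta=(2\ell+1)m\le15\ell L$ in the two-tier case. So $\kappa_t\le f\Delta$. Votes from different groups are at distance at least $\Lambda=\varphi(L)$, which equals $L$ and $3L^2$, respectively. In both cases $\Lambda>4\Delta$.

Call a set $\{r_1(z_1),\dots,r_k(z_k)\}$ *canonical*. Its cost on the union of the groups is at most $\sum_t\kappa_t$. We show that every set $R$ of at most $k$ rankings costs at least this much, with equality only if it is canonical.

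Say that a ranking is *near* $W_t$ if its distance to some vote of $W_t$ is less than $\Lambda/2$. No ranking is near two groups. There are three types of groups.

1. No member of $R$ is near $W_t$. Then $W_t$ costs at least $f\Lambda/2>\kappa_t+f\Delta$.
2. Exactly one member $r$ is near $W_t$. If all votes of $W_t$ are within $\Lambda/2$ of $r$, then $r$ is a closest member of $R$ for each of them. The cost is then at least $\kappa_t$, with equality only if $r=r_t(z)$ for some $z$. Otherwise, each vote of $W_t$ is farther than $\Lambda/2-\Delta>\Delta$ from every member of $R$, and the cost exceeds $\kappa_t$.
3. At least two members are near $W_t$. Then the cost is at least $0\ge\kappa_t-f\Delta$.

Since $|R|\le k$, there are at least as many groups of type 1 as of type 3. So the total is at least $\sum_t\kappa_t$. Equality excludes type 1, and hence type 3, and so forces $R$ to be canonical.

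*The election.* Let $E$ contain $M=|Q|m^2+1$ copies of every $W_t$, and a vote $v(u,w_{ij})$ for every $(u,i,j)\in Q$. The latter votes always cost less than $M$ in total, so every optimal set is canonical.

Fix a canonical set. By (4), (5), and $\varphi(L)-\varphi(L/2)\ge\ell$, one of $r_i(z_i)$ and $r_j(z_j)$ is a closest member for $v=v(u,w_{ij})$. This vote therefore costs
$$\gamma(v)+\varphi(\mathrm{ham}(w_{ij},w_{ii}))+\tfrac\ell2-\tfrac12\max\big(\langle u,z_i\rangle,\langle u,z_j\rangle\big).$$
Summing over $Q$ and adding $M\sum_t\kappa_t$ gives $B'-F_Q(z_1,\dots,z_k)/2$, where $B'$ is computable in polynomial time. ∎

The two lemmas give a polynomial-time reduction from Max-Cut to $k$-Kemeny on $\mathrm{AL}$ and on $\mathrm{TT}$, with $km\le2400N+O(k^2)$. By Lemma 2.1, an election from $\mathrm{AL}_d$ can be transferred to the uniform cube in $\mathrm{CAT}_{2d+1}$. This adds one candidate and multiplies the score by $2d+1$. Part (a) follows, and so does part (b) for every $\delta\le\delta_0/2400$. ∎

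### A.2 Proof of Theorem 3.1, Part (c)

Let $G$ have vertex set $[N]$ and $\mu\ge1$ edges. By adding an isolated vertex, we may assume that $N$ is even. Let $K$ be the least power of two greater than $N$.

*A sign matrix.* For $0\le j<N$, let $\tau_j$ be the string of length $N$ that starts with $j$ symbols $+1$ and continues with $-1$. Put $\tau_{N+j}=-\tau_j$. In the cyclic sequence $\tau_0,\dots,\tau_{2N-1}$, consecutive strings differ in one position.

Form a matrix $A$ with $2N$ rows. It has a column $(c,\tau_j)$ for each edge $pp'$, each $c\in U_{p,p',-1}(K,N)$, and each $j$. Let $\|A\|$ be the maximum of $y^{\mathsf T}Az$ over sign vectors $y,z$. Then
$$\|A\|=\max_{x,\rho\in\{-1,+1\}^N}\ \sum_{(c,\tau_j)}|\langle c,x\rangle+\langle\tau_j,\rho\rangle|.$$

Fix $\rho$ and put $t_j=\langle\tau_j,\rho\rangle$. These numbers are even, consecutive ones differ by 2, and $t_{N+j}=-t_j$. So they vanish at two opposite indices $j_0$ and $j_0+N$. Consequently, $|t_j|$ is at most twice the cyclic distance from $j$ to $\{j_0,j_0+N\}$. For $\rho=\mathbf 1_N$, equality holds for all $j$. Pairing $j$ with $N+j$ gives
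$$\sum_j|s+t_j|=\sum_j\max(|s|,|t_j|),$$
so $\rho=\mathbf 1_N$ maximizes this sum for all $s$ simultaneously.

For this $\rho$, the $t_j$ take the values $\pm N$ once each and all even values between them twice. The number $s=\langle c,x\rangle$ is even and $|s|\le N$, so by (2) the sum equals $N^2+s^2$. By (1), the edge $pp'$ contributes $K(N^2+N-2x[p]x[p'])$. Therefore
$$\|A\|=K\big(\mu(N^2+N-2)+4\,\mathrm{mc}(G)\big).$$

*Strings.* Let $S$ consist of the rows of $A$ and their negations, and let $\ell_0$ be their length. With centers $z_1$ and $z_2$, a row $a$ and its negation together cost $\ell_0-|\langle a,z_1-z_2\rangle|/2$. We have $\sum_a|\langle a,z_1-z_2\rangle|\le2\|A\|$, with equality for a suitable $z_1=-z_2$. Hence $\mathrm{ham}_2(S)=2N\ell_0-\|A\|$. The Max-Cut question is thus equivalent to $\mathrm{ham}_2(S)\le q$, for an easily computed integer $q\le2N\ell_0$.

Append to each string $k-2$ blocks of $2N\ell_0+1$ symbols $-1$. For each block, add a new string that is $+1$ on this block and $-1$ elsewhere. Call the resulting collection $S'$. A group containing a new string and any other string costs more than $q$. So $\mathrm{ham}_k(S')\le q$ if and only if $\mathrm{ham}_2(S)\le q$. The collection $S'$ has $n=4N+k-2$ strings, of polynomial length $\ell$.

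*Votes.* For $\mathrm{AL}$ and $\mathrm{CAT}$, we apply Lemma 2.1. For $\mathrm{TT}$, put $M=n\ell^2+1$ and let $E$ have the votes $\mathrm{tt}(s,\mathbf 1_M)$, $s\in S'$. For $p\le\ell$, the candidate $c_p$ is above all $M$ added candidates if $s[p]=+1$, and below all of them otherwise. These pairs alone give $\kappa_E(k)\ge M\,\mathrm{ham}_k(S')$. Centers of the form $\mathrm{tt}(z,\mathbf 1_M)$ give $\kappa_E(k)\le M\,\mathrm{ham}_k(S')+n\ell^2$. Thus $\mathrm{ham}_k(S')\le q$ if and only if $\kappa_E(k)\le Mq+n\ell^2$.

In all three cases there are $4N+k-2$ voters and polynomially many candidates. Part (c) follows for every $\delta\le\delta_0/4$. ∎

### A.3 Proof of Theorem 3.2

Each of the three families has exponential size, which gives one direction. For the other, let $\mathcal F$ be hereditary with superpolynomial growth. We show that for every $d\ge3$ it covers one of $\mathrm{AL}_d$, $\mathrm{CAT}_d$, and $\mathrm{TT}_d$. This suffices, because one family then occurs for infinitely many $d$, and its smaller members are restrictions of its larger ones.

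*Independent pairs.* A domain *shatters* a set of candidate pairs if each way of orienting these pairs occurs in one of its votes. By the Sauer–Shelah lemma [Sauer, 1972], a domain that shatters no $h+1$ pairs has at most $(\binom m2+1)^h$ votes. So the members of $\mathcal F$ shatter arbitrarily large sets of pairs.

A graph with sufficiently many edges contains a large matching or a large star. Hence, for any $R$, some $\mathcal D\in\mathcal F$ shatters pairs $\{a_i,b_i\}$, $i\in[R]$, that either are disjoint or form a star with center $b_1=\dots=b_R$. We take $R$ large enough for the two applications of Ramsey's theorem below.

*A uniform restriction.* For indices $i_1<\dots<i_d$, restrict $\mathcal D$ to the candidates of these pairs, and rename $a_{i_t},b_{i_t}$ as $a_t,b_t$. Color the index set by the resulting domain. The number of colors depends only on $d$. By Ramsey's theorem, we can pass to a long subsequence of pairs on which this domain is always the same, say $\mathcal D^*$, and number this subsequence consecutively. The class $\mathcal F$ covers $\mathcal D^*$ and all its restrictions.

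*A uniform vote.* Choose $v\in\mathcal D$ with $a_i\succ b_i$ exactly for odd $i$. All comparisons below refer to $v$. For a letter $c\in\{a,b\}$, write $c_i^+=c_{2i-1}$ and $c_i^-=c_{2i}$, so that
$$a_i^+\succ b_i^+,\qquad b_i^-\succ a_i^-.$$
Color each pair $i<j$ by the outcomes of all comparisons among $a_i^\pm,b_i^\pm,a_j^\pm,b_j^\pm$. By Ramsey's theorem there are $d$ indices on which this color is constant. We renumber them $1,\dots,d$ and refer to this property as *homogeneity*.

For any string $x$ of length $d$, the pairs $\{a_i^{x[i]},b_i^{x[i]}\}$, $i\in[d]$, have increasing original indices. Restricting $v$ to them and dropping the superscripts therefore gives a vote $v_x\in\mathcal D^*$.

Take a letter $c$, where for a star we consider only $c=a$. For $i<j$, compare $c_i^+$ with $c_j^-$, and $c_i^-$ with $c_j^+$. The two winners have either the same sign or the same index. By homogeneity, the outcome does not depend on $i$ and $j$. We say that *the sign decides* or *the index decides* for $c$, respectively.

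**Case 1.** The sign decides for some letter $c$. This always holds for a star, since every $a_i^+$ is above its center and every $a_j^-$ is below it.

Let $\sigma$ be the winning sign. Each $v_x$ ranks the $c_i$ with $x[i]=\sigma$ above the other $c_i$. By homogeneity, each of the two tiers is sorted by index, in a direction that does not depend on $x$. By reversing the numbering if necessary, we make the upper tier increasing. As $x$ varies, every subset occurs as the upper tier. Thus the restriction of $\mathcal D^*$ to $c_1,\dots,c_d$ contains $\mathrm{TT}_d$ if the lower tier is increasing, and $\mathrm{CAT}_d$ if it is decreasing.

**Case 2.** The pairs are disjoint and the index decides for both letters.

By reversing the numbering if necessary, assume that the smaller index wins for $a$. The chain $a_1^\sigma\succ a_2^{-\sigma}\succ a_3^\sigma$ and homogeneity show that it also wins when the signs are equal. Next,
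$$b_1^-\succ a_1^-\succ a_2^+\succ b_2^+,$$
so the smaller index wins for $b$ too, and by the same argument it does so for all signs. Finally, for all signs $\sigma,\sigma'$,
$$a_1^\sigma\succ a_2^+\succ b_2^+\succ b_3^{\sigma'},\qquad b_1^\sigma\succ b_2^-\succ a_2^-\succ a_3^{\sigma'}.$$
By homogeneity, every candidate with a smaller index is above every candidate with a larger one. So the votes $v_x$ form $\mathrm{AL}_d$. ∎

### A.4 Proof of Theorem 3.4

We first find a cube and then make it uniform. The sampling argument in the first step follows the elimination method for learning Boolean formulas [Valiant, 1984].

**Lemma A.3.** *Let $\mathcal D$ be a closed Condorcet domain over $m\ge2$ candidates, and let $d\geq 1$ satisfy $|\mathcal D|\ge m^{2d+5}$. There is a polynomial-time algorithm that, given $m^4+1$ independent uniform samples from $\mathcal D$, outputs a cube of dimension $d$ in $\mathcal D$ with probability at least $1/2$, and otherwise reports failure.*

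*Proof.* Let $o$ be the first sample. Identify each vote with the set of pairs on which it disagrees with $o$. The majority of $o,u,u'$ is $u\cap u'$. If $u,u'\subseteq v$, then the majority of $u,u',v$ is $u\cup u'$. So $\mathcal D$ is closed under intersections, and under unions of members that lie within a common member.

Read the other $m^4$ samples in order. For each pair $p$, maintain the intersection $J_p\in\mathcal D$ of the samples read so far that contain $p$. It is undefined until the first such sample appears. Each $J_p$ is defined once and afterwards only shrinks, so there are at most $\binom m2(\binom m2+1)<m^4$ changes in total. Hence some sample $v$ causes no change. For every $p\in v$, the set $J_p$ is then already defined and contained in $v$. Thus $v=\bigcup_{p\in v}J_p$.

Just before any sample is drawn, at most $(\binom m2+1)^d\le m^{2d}$ sets are unions of at most $d$ of the current sets $J_p$. The probability that some sample equals such a union is therefore at most $m^{2d+4}/|\mathcal D|\le1/2$.

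Delete redundant sets from the union for $v$, one at a time, to obtain an irredundant representation $v=J_{p_1}\cup\dots\cup J_{p_t}$. With probability at least $1/2$ we have $t>d$. If not, report failure. Put $u_i=\bigcup_{j\ne i}J_{p_j}\in\mathcal D$ and $P_i=v\setminus u_i$. The sets $P_i$ are nonempty and disjoint. For each $I\subseteq[d]$,
$$v\setminus\bigcup_{i\in I}P_i=v\cap\bigcap_{i\in I}u_i\in\mathcal D.$$
These votes form the required cube. ∎

**Lemma A.4.** *Fix $\theta>0$. For all large $m$, given a cube of dimension $d\ge m^\theta$ over $m$ candidates, we can find in polynomial time a uniform cube of dimension $\lfloor\sqrt d\rfloor$ inside it.*

*Proof.* Put $s=\lceil5/\theta\rceil$ and $r=\lfloor\sqrt d\rfloor$. Give each $s$-element set $I\subseteq[d]$ the weight $\sum_{i\in I}|P_i|\in[m^2]$. Since $d^{s/2}\ge m^{5/2}$, for large $m$ we have
$$\tbinom ds\ge(d/s)^s>m^2\,s!\,r^s.$$
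So more than $s!\,r^s$ of these sets have the same weight.

The sunflower lemma [Erdős and Rado, 1960] states that among more than $s!(r-1)^s$ distinct $s$-element sets there are $r$ whose pairwise intersections all equal the same set $Z$. Its usual greedy proof finds them in time polynomial in the size of the family, which here is $m^{O(s)}$.

Removing $Z$ from these $r$ sets leaves disjoint nonempty sets of equal weight. Require the coordinates within each of them to be equal, and fix all other coordinates. The result is a uniform cube of dimension $r$. ∎

To prove the theorem, we reduce from $k$-Kemeny on $\mathrm{AL}$, which is NP-hard by Theorem 3.1. For large $m$, the number $d=\lceil m^{\varepsilon/2}\rceil$ satisfies $m^{2d+5}\le2^{m^\varepsilon}$. Given an election from $\mathrm{AL}_\ell$, choose $m=\ell^{O(1)}$ so large that both lemmas apply and $\lfloor\sqrt d\rfloor\ge\ell$. Then $\mathcal D_m$ contains a uniform cube of dimension $\ell$, with some weight $w$. Replace each vote $\mathrm{al}(x)$ by $v_x$ and multiply the threshold by $w$. By Lemma 2.1, the answer is unchanged.

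The cube depends only on $\ell$ and has a polynomial-size description, so it can be supplied as advice. Given a sampler, we instead repeat the algorithm of Lemma A.3 until it succeeds. This takes expected polynomial time and never produces an incorrect instance. ∎

### A.5 Proof of Corollary 3.5

The GS domain of a binary tree with $m$ leaves is a cube of dimension $m-1$. Its coordinates are the internal nodes, and $P_i$ consists of the pairs whose lowest common ancestor is node $i$. We can therefore skip Lemma A.3 in the reduction above, and the remaining steps are deterministic. This proves the first claim.

For the second claim, by Theorem 3.1 and Lemma 2.1 it suffices to construct uniform cubes of dimension $\ell$ with $O(\ell)$ candidates.

Let $d$ be the least power of two with $d\ge\ell$. As observed by Faliszewski et al. [2025], the votes of $\mathrm{AL}_d$ are single-peaked on the path $a_d,\dots,a_1,b_1,\dots,b_d$. They are also consistent with the balanced tree whose leaves are $a_1,b_1,\dots,a_d,b_d$. This uses fewer than $4\ell$ candidates.

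Finally, consider a connected graph with $m=4\ell+2$ vertices. A center of a spanning tree is within distance $m/2$ of every vertex, so breadth-first search from it gives at most $m/2+1$ layers. Every vote that lists these layers in order is single-peaked on the graph. Pairing up vertices within layers leaves at most one vertex per layer unpaired, and so gives at least $(m-2)/4=\ell$ pairs. Fix such a vote in which each pair is adjacent. Swapping any subset of $\ell$ chosen pairs gives a uniform cube of dimension $\ell$ and weight 1. ∎
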